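# Constant-Factor Gains from Trade in a Prior-Free, Permissionless CFMM with Independent Private Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** MEV-redistribution mechanisms such as RediSwap auction the surplus contained in users' orders, and take those orders at face value. Once users choose their limit prices strategically, almost all of that surplus can disappear. We ask how much can be preserved by a Constant Function Market Maker (CFMM) that has no price oracle, no prior, and no way to tell who sent a message.

We give a mechanism that never runs a deficit and obtains a constant fraction of the first-best gains from trade, for any number of traders. The market has one risky asset, buyers and sellers with private bounded demand and supply curves, and arbitrageurs with private beliefs and a common position limit. Utilities are quasilinear and types are independent. The guarantee holds in every equilibrium in which traders avoid certain manipulations that we prove to be useless. The constant is 1/1200 and is not optimized.

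The mechanism mixes auctions for limit orders with auctions for fill-or-kill orders. The former alone realize 1/13 of RediSwap's maximal MEV when arbitrageurs have ample capital, but they guarantee no constant fraction of the first best.

**Keywords:** Decentralized Finance, Gains from Trade, Sybil-Proofness, Price of Anarchy

## 1 Introduction

An Automated Market Maker (AMM) quotes prices that go stale between blocks. Arbitrageurs profit from this at the expense of liquidity providers (LPs) [2], and they also profit from the slack in users' orders. Both profits are forms of Maximal Extractable Value (MEV).

Zhang, Yang, and Zhang [1] observed that the maximal MEV in a CFMM splits into one term for the pool and one term per order. Their mechanism, RediSwap, asks arbitrageurs to report a price, sells each term in a second-price auction, and refunds the proceeds. The analysis treats users' limit prices as given. But a limit price is a reserve price in the user's own auction, and a strategic user will raise it. The trades that then fail can carry nearly all of the value (Example 1).

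Some loss is unavoidable [8]. Dominant strategies are especially restrictive, since in bilateral trade they essentially force a posted price [9], and the only price an AMM knows is stale. Bayesian mechanisms do achieve a constant fraction of the optimum. With more than two traders, however, those we know of need the traders' distributions and identities, and a smart contract has neither.

This leads to our question. *Can one fixed, permissionless mechanism preserve a constant fraction of the gains from trade in thin and thick markets alike, when users are strategic too?*

### 1.1 This Work

We answer affirmatively for one risky asset and independent private values.

The starting point is the Sybil equilibrium of RediSwap [1, Theorem 5]. There, each arbitrageur reports truthfully and also posts a fake sell order and a fake buy order, priced optimally against the other arbitrageurs. In other words, both sides make monopoly offers to truthful responders. This is the random-offerer mechanism of bilateral trade [10, 11], with the traders supplying the knowledge of the prior.

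We make this behavior the intended one. Anyone may send a *report*, which faces Vickrey prices, and *orders*, which trade at their own stated prices. A public coin decides whether sell orders or buy orders are used. A second coin chooses between a *flow auction* for divisible limit orders and a *block auction* for fill-or-kill orders. Leftover money is refunded to LPs.

### 1.2 Our Contributions

Section 3 defines the model, and Section 4 relates the first-best surplus to the maximal MEV.

Section 5 studies a strawman that uses flow auctions only. No trader gains from any combination of false reports and extra identities (Theorem 1). With well-capitalized arbitrageurs, its equilibria realize 1/13 of RediSwap's maximal MEV (Theorem 2). Yet it can lose almost all of the surplus between one buyer and one seller whose sizes are private (Theorem 3).

Section 6 adds block auctions. They are Sybil-proof for users, and arbitrageurs gain nothing in them by quoting at a loss (Theorem 4). Our main result is that every equilibrium, in the sense of Definition 3, obtains 1/1200 of the first-best surplus (Theorem 5). The constant does not depend on the number of traders, their distributions, the range of sizes and prices, or the pool.

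## 2 Related Work

**AMM mechanism design.** Chan, Wu, and Shi [3] introduced incentive-compatible batch AMMs. Later work studies which efficiency properties are compatible with dominant strategies and Sybil identities [4, 6]. Closest to our flow auction is Otter [5], which runs a VCG auction against the pool's curve and redistributes the residual. We share both ingredients. Otter is truthful for users, but it executes only orders that are eligible at the spot price. Chen and Peng [7] obtain near-optimal trading volume in thick markets.

**Gains from trade with a known prior.** Brustle et al. [10] randomize over the side that makes offers. Deng et al. [11] proved that this approximates the first best in bilateral trade. We use a form of their inequality due to Fei [12] and Hartline and Wang [13]. Recent results include the ratio 1/e for a simple mechanism in matching markets [14], the tight ratio 1/2 for the second best in bilateral trade [15], and multidimensional extensions [16, 17]. These constants are far better than ours. Our contribution is to dispense with the prior and with identities. The bilateral random offerer is prior-free, but we know of no earlier prior-free constant guarantee for arbitrarily many buyers and sellers.

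**Prior-free and Sybil-proof auctions.** Trade reduction [18] and MUDA [19] are nearly efficient in large markets but guarantee nothing in thin ones. Yokoo et al. showed that submodularity makes VCG false-name-proof [20], and gave a false-name-proof double auction that needs an exogenous threshold price [21]. Our equilibrium analysis borrows the resampling and random-bid arguments of the smoothness framework [22, 23].

## 3 Model

### 3.1 The Basic Model

We consider one block. There is a divisible risky asset $\mathcal X$, and prices are measured in a numéraire $\mathcal Y$.

**Traders.** There are $n$ risk-neutral traders. The private type of trader $i$ is a pair of left-continuous curves on $(0,\infty)$: a nonincreasing marginal value $v_i$ for buying and a nondecreasing marginal cost $c_i$ for selling, with $v_i(0^+)\le c_i(0^+)$. Write $V_i(x)=\int_0^xv_i$ and $C_i(x)=\int_0^xc_i$. A net purchase $z$ is worth $f_i(z)=V_i(z)$ if $z\ge0$ and $f_i(z)=-C_i(-z)$ otherwise, so $f_i$ is concave. Utility is $f_i(z)$ minus the net payment.

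A unit that cannot be traded has value $-\infty$ or cost $+\infty$. All other values and costs lie in $[-H,H]$, and nobody can trade more than $L$ units.

**Users.** Each user is either a buyer ($c_i\equiv+\infty$) or a seller ($v_i\equiv-\infty$). The side is fixed in advance. The remaining curve is random and arbitrary, so a user's size, prices and presence are all private.

**Arbitrageurs.** An arbitrageur has a private belief about the price of $\mathcal X$, at which it will buy or sell up to $b$ units. The limit $b$ is the same for all arbitrageurs.

**CFMM pool and liquidity providers.** The pool's trading function defines public curves $v_0$ and $c_0$, namely its marginal prices after buying or selling a given quantity. The pool may be empty. There are no swap fees, and LPs are passive.

**Remarks.** Types are independent across traders. The mechanism knows the pool's curves and nothing else. In particular, it does not know $n$, $H$, $L$, $b$, the distributions, or anyone's role. Our results therefore also hold when types are independent only conditionally on a signal that all traders see, such as an external price. As in [1], messages are sealed, binding and uncensored.

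### 3.2 Mechanisms

A trader may use any finite number of identities. In a *selling* auction, each identity may send a report of a value curve, together with sell orders. Submitted curves are monotone, bounded where finite, and cover a finite quantity. An allocation rule and a payment rule determine the trades, and a refund rule pays the residual to LPs. The pool always ends on its curve.

Negating all prices and quantities exchanges buying with selling. Every selling auction thus has a mirror image, its *buying* version. We state rules and proofs for the selling version.

A mechanism publicly draws one auction from a fixed lottery and runs it. Its *surplus* is the sum of the traders' utilities and the LPs' refund.

### 3.3 Desired Properties

**Definition 1 (Safe and straightforward messages).** A trader's messages are *safe* if no report overstates its value for any quantity and no order is priced below its cost. They are *straightforward* if, in addition, the trader uses one identity and reports its true curve.

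**Definition 2 (Sybil-proof).** An auction is *Sybil-proof* for a trader if the following holds for each type, each finite collection of messages, and each $\eta>0$. Some straightforward message does at most $\eta$ worse than that collection, whatever the other traders send.

This definition covers joint deviations in reports, orders and identities. The only decision left to the trader is which safe orders to post.

**Definition 3 (Equilibrium).** A strategy maps types to messages. An *$\varepsilon$-equilibrium* of an auction is a random profile of straightforward strategies, independent of the types, from which no trader gains more than $\varepsilon$ in expectation by switching to any other strategy. In the block auctions of Section 6 we ask less of arbitrageurs: their messages need only be safe, and they need not optimize. An $\varepsilon$-equilibrium of a mechanism consists of one for each of its auctions.

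This includes mixed Bayes–Nash and coarse correlated equilibria in such strategies. Some restriction on strategies is needed, because with an empty pool it is an equilibrium for everyone to stay silent.

## 4 Optimal Surplus with Public Types

Let $D_i(p)$ be the length of $\{y:v_i(y)\ge p\}$ and $S_i(p)$ the length of $\{y:c_i(y)<p\}$. At each price at most one of them is positive. For sets $A,B$ of traders, put $D_B=\sum_{i\in B}D_i$ and $S_A=\sum_{i\in A}S_i$. Let $v_B$ and $c_A$ be the corresponding merged curves. Let $D$ and $S$ be the sums over all traders.

It is optimal to trade until marginal value meets marginal cost. Computing the area between the two curves in both orders gives

$$\int_0^\infty (v_B(y)-c_A(y))^+\,dy=\int\min\{D_B(p),S_A(p)\}\,dp. \tag{1}$$

The *first-best surplus* is therefore

$$\mathsf{OPT}=\mathbb E\int\min\{D+D_0,\;S+S_0\}\,dp .$$

RediSwap's benchmark lets the best arbitrageur trade with the pool and with each user. Let $\bar v$ and $\underline v$ be the highest and lowest beliefs, and let $\phi_i$ be arbitrageur $i$'s profit from rebalancing the pool. At the users' true curves, the maximal MEV of [1] is

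$$\mathsf{MEV}=\max_i\phi_i+\sum_{\text{sellers }j}\int(\bar v-c_j)^+ +\sum_{\text{buyers }j}\int(v_j-\underline v)^+ .$$

**Example 1.** Fix $r\ge2$. Draw a *letter* $\ell\in\{1,\dots,r\}$ with $\Pr[\ell\ge k]=2^{1-k}$. Put $h(\ell)=2^\ell$ for $\ell<r$ and $h(r)=2^{r+1}$. Then $\mathbb E\,h(\ell)=r+3$, while $h(k)\Pr[\ell\ge k]$ equals 2 for $k<r$ and 4 for $k=r$.

Suppose one arbitrageur has belief $h(\ell)$, and one user sells a unit at cost zero. In RediSwap the user's best limit price is $h(r)$. The order then creates surplus 4 out of a possible $r+3$. This is the familiar failure of letting only one side make offers.

## 5 Strawman Design

### 5.1 Mechanism Description

In the *selling flow auction*, an order is a nondecreasing ask curve $a$, that is, a ladder of divisible limit orders. It is safe if $a\ge c_i$ pointwise. The pool enters the ask curve $c_0$.

- **Allocation rule:** Choose purchases and sales of equal total size that maximize reported value minus asks. Call the maximum $Z$.
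- **Payment rule:** Each order receives its asks for the units sold. Each report $e$ pays its reported value for the units bought, minus $Z-Z_{-e}$. Here $Z_{-e}$ is the maximum with report $e$ deleted.
- **Refund rule:** LPs receive the residual.

The strawman runs the selling and the buying flow auction with probability 1/2 each.

### 5.2 Analysis of Strawman Mechanism

**Theorem 1.** *The flow auctions never run a deficit and are Sybil-proof for every trader. Straightforward messages always yield nonnegative utility.*

**Theorem 2.** *Suppose there is at least one arbitrageur, and $b$ is always large enough to fill all users on either side and to rebalance the pool. Every $\varepsilon$-equilibrium of the strawman has expected surplus at least $\mathbb E[\mathsf{MEV}]/13-n\varepsilon$.*

So the failure in Example 1 is repaired. Private sizes cause a different one.

**Theorem 3.** *For every $r\ge2$ there is a market with an empty pool, one buyer and one seller, each with a constant unit price up to a private size, with the following property. For all small $\varepsilon$, every $\varepsilon$-equilibrium of the strawman has expected surplus at most $(5/r)\,\mathsf{OPT}$.*

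In this market, the larger sellers that a buyer can trade with are also the more expensive ones. A limit order generous enough to attract them overpays the small sellers, so the buyer gives them up. The buyer needs a way to offer a good price for a large quantity only. The proofs are in Appendices A.1–A.3.

## 6 Our Mechanism

### 6.1 Mechanism Description

In the *selling block auction*, an order $(x,P)$ offers exactly $x$ units for a total price $P$. It is safe if its *margin* $P-C_i(x)$ is nonnegative. An identity may post finitely many orders. The *score* of a report $\hat V$ on an order is $\hat V(x)-P$, and a report's *bid* is its best score.

- **Allocation rule:** If some score is positive, execute the single report–order pair with the highest score. Ties follow a fixed priority over identity–order pairs.
- **Payment rule:** The order receives $P$. The winning report pays $P$, plus the highest competing bid if that bid is positive.
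- **Refund rule:** LPs receive the residual.

Our mechanism runs each of the two flow auctions with probability 2/5 and each of the two block auctions with probability 1/10.

### 6.2 Analysis of Our Mechanism

**Theorem 4.** *The block auctions never run a deficit and are Sybil-proof for every user. Safe messages always yield nonnegative utility. For any messages of an arbitrageur, there are safe messages that always do at least as well.*

**Theorem 5 (Main).** *In every market of Section 3.1, every $\varepsilon$-equilibrium of our mechanism has expected surplus at least*
$$\mathsf{OPT}/1200-n\varepsilon .$$
*Without arbitrageurs, 1200 can be replaced by 430.*

The proof has three steps.

1. Equilibria of a flow auction do almost as well as a cartel of one side that posts a monotone price curve.
2. Aggregate demand is bounded, in expectation, by a predictable part plus the demand of the largest single trader, and likewise for supply. Monotone curves capture the predictable parts, as well as all trade with arbitrageurs.
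3. For the largest users, we apply the bilateral inequality separately at each quantity. The resulting prices need not be monotone. Where the gap between value and cost closes slowly, monotone curves capture it anyway. Where it closes abruptly, widely spaced fill-or-kill orders let each counterparty select the order meant for it.

**Proposition 6.** *If the type distributions have finite support, then $\varepsilon$-equilibria with independent randomization exist for every $\varepsilon>0$. They can be chosen so that, in the block auctions, arbitrageurs optimize over any given nonempty finite sets of safe messages.*

The proofs are in Appendices A.4–A.6.

## 7 Conclusion, Discussion, and Future Works

With independent private values and one risky asset, a constant fraction of the gains from trade survives the absence of an oracle, a prior and identities. The result is a possibility theorem. Its constant is small, and we have not evaluated the mechanism on data.

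**Dividing the surplus.** We bound the total received by users, LPs and arbitrageurs. We do not guarantee a share to each group.

**General two-sided traders.** In a block auction, a trader active on both sides may understate its value to avoid displacing its own order. Theorem 5 tolerates this from arbitrageurs because their common limit lets the flow auctions serve them. Two-sided traders with private sizes remain open, as do several risky assets.

## Appendix A: Missing Proofs

Throughout, $\alpha=e/(e-1)<1.582$. Given an $\varepsilon$-equilibrium, let $W_{\rm flow}$ be the sum of the expected surpluses of the two flow auctions, plus $2n\varepsilon$. Define $W_{\rm block}$ in the same way.

### A.1 Proof of Theorem 1

Fix a trader $i$. Let $D^\circ(p)$ be the quantity that the others bid for at prices at least $p$. Let $S^\circ(p)$ be the quantity that they and the pool offer below $p$.

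**Lemma 1.** *Suppose $i$ posts one ask curve $a$. If $a(u)<p$ and $u+S^\circ(p)\le D^\circ(p)$, then $i$ sells at least $u$ units.*

*Proof.* Otherwise some supply priced below $p$ is unsold. By optimality, every bid at $p$ or above is then filled, and no ask at $p$ or above is filled. So total purchases are at least $D^\circ(p)$, while total sales are less than $u+S^\circ(p)$. This is a contradiction. ∎

**Budget.** By (1), $Z=\int\min\{\hat D,\hat S\}$ for the submitted demand and supply. The integrand is concave in $\hat D$. Hence, for any set $E$ of reports,

$$\sum_{e\in E}(Z-Z_{-e})\le Z-Z_{-E}. \tag{2}$$

The residual is $Z-\sum_e(Z-Z_{-e})$, which is nonnegative by (2).

**Straightforward messages.** Suppose $i$ is straightforward, with report $e$ and ask curve $a$. It offers nothing below any price at which it has demand. Therefore

$$Z-Z_{-e}=\int\big[\min\{D^\circ+D_i,S^\circ\}-\min\{D^\circ,S^\circ\}\big]\,dp=:\omega_i\ge0,$$

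which does not depend on $a$. If $i$ buys $x$ and sells $y$, its utility is $\omega_i+\pi_i$, where

$$\pi_i=f_i(x-y)-V_i(x)+\int_0^ya\;\ge\;\int_0^y(a-c_i)\;\ge\;0. \tag{3}$$

The first inequality is $f_i(x-y)\ge f_i(x)+f_i(-y)$, which follows from concavity and $f_i(0)=0$. If everyone is straightforward, adding the utilities and the residual gives

$$\text{surplus}=Z+\sum_i\pi_i. \tag{4}$$

**Arbitrary messages.** Now let $i$ send a set $E$ of reports, and orders whose merged ask curve is $a$. We compare this with the truthful report and the ask curve $\tilde a=\max\{a-\eta,c_i\}$.

Let $z$ be $i$'s net purchase under the original messages. We may assume that $f_i(z)$ is finite. Let $R$ be the reported value minus asks of everyone else, including the pool, in that allocation. By (2), $i$'s utility is at most $f_i(z)+R-Z_{-E}$.

*Case 1: $z\ge0$.* The sum $f_i(z)+R$ is at most the optimum when $i$ sends only its true report. Also, $Z_{-E}$ is at least the optimum without $i$. So the utility is at most $\omega_i$.

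*Case 2: $z<0$.* Without the reports in $E$, the others' allocation can still be served by $i$'s cheapest $|z|$ units. So $Z_{-E}\ge R-\int_0^{|z|}a$, and the utility is at most $\int_0^{|z|}(a-c_i)$.

Fix $u<|z|$ and put $p=a(u)$. A positive quantity priced at $p$ or above was sold. By optimality, all asks below $p$ were filled and no bid below $p$ was filled. The others' net purchase therefore satisfies $|z|\le D^\circ(p)-S^\circ(p)$. By Lemma 1,

$$\text{every unit }u<|z|\text{ with }\tilde a(u)<a(u)\text{ is sold under }\tilde a. \tag{5}$$

By (3), the new utility is at least $\int_0^{|z|}(a-\eta-c_i)^+$. The loss is at most $\eta L$, and $\eta$ is arbitrary. ∎

### A.2 Proof of Theorem 2

Let $A$ and $B$ be disjoint sets of traders. A *selling plan* is a nondecreasing price curve $t$, possibly infinite, determined by the types in $A$. A *buying plan* is a nonincreasing curve $t'$ determined by the types in $B$. Their profits are

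$$\Pi(t)=\mathbb E\int(t-c_A)^+\mathbf 1\{t\le v_B\}\,dy,\qquad \Pi'(t')=\mathbb E\int(v_B-t')^+\mathbf 1\{c_A\le t'\}\,dy .$$

**Lemma 2.** *For all such plans, $\Pi(t)+\Pi'(t')\le\alpha W_{\rm flow}$.*

*Proof.* We show that the selling flow auction has expected surplus at least $\Pi(t)/\alpha-n\varepsilon$. The buying side is the mirror image. Replace $t$ by $\max\{t,c_A\}$, and set it to $+\infty$ wherever it exceeds $H$. This does not change $\Pi(t)$.

Sort the units of $A$ by cost, breaking ties by owner. Unit $u$ of trader $j$ receives a position $y_j(u)\ge u$ that increases with $u$. Up to null sets, this is a measure-preserving correspondence between units and positions, with $c_A(y_j(u))=c_j(u)$.

Trader $j\in A$ deviates as follows. It samples fresh types for the rest of $A$ and computes $t$ and $y_j$. It draws $\theta\in[1/e,1]$ with density $1/\theta$. It then posts the safe, nondecreasing curve

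$$a(u)=(1-\theta)\,c_j(u)+\theta\max\{c_j(u),t(y_j(u))\}.$$

By independence, we can evaluate all these unilateral deviations on one fresh profile for $A$, played against equilibrium messages from an independent real profile. Let $\hat S$ be the total submitted supply in the real profile. Every deviator faces $S^\circ\le\hat S$ and $D^\circ\ge D_B$.

Let $X=\sup\{y:t(y)\le v_B(y)\}$, with $\sup\emptyset=0$. If $y<X$ and $p\le t(y)$, monotonicity gives $D_B(p)\ge X$. By Lemma 1, the unit at position $y<X$ is sold whenever its ask is below some $p\le t(y)$ with $y+\hat S(p)\le X$.

As $\theta$ varies, this unit's ask ranges over
$$I(y)=\big[c_A(y)+(t(y)-c_A(y))/e,\;t(y)\big],$$
and $(a-c_A(y))\,d\theta/\theta=da$. Its expected profit is thus at least the length of $\{p\in I(y):y+\hat S(p)\le X\}$.

The region $\{(y,p):y<X,\ p\in I(y)\}$ has area $\frac1\alpha\int_0^X(t-c_A)$. At each of its prices $p$, the positions with $y+\hat S(p)>X$ have length at most $\min\{X,\hat S(p)\}\le\min\{D(p),\hat S(p)\}$. They therefore remove area at most $Z$.

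Deviations leave $\omega_j$ unchanged, so the equilibrium condition gives
$$\sum_{j\in A}\mathbb E\pi_j\ge\Pi(t)/\alpha-\mathbb EZ-n\varepsilon .$$
Now apply (3) and (4). ∎

The next lemma is known [11, 12]. We recall the proof from [13].

**Lemma 3.** *Let $v\in[-H,H]\cup\{-\infty\}$ and $c\in[-H,H]\cup\{+\infty\}$ be independent. There are nondecreasing functions $\tau(c)\ge c$ and $\beta(v)\le v$ such that*
$$\mathbb E(v-c)^+\le\alpha\,\mathbb E\big[(\tau(c)-c)\mathbf 1\{\tau(c)\le v\}+(v-\beta(v))\mathbf 1\{c\le\beta(v)\}\big].$$

*Proof.* Let $\tau(c)$ be the largest maximizer of $(p-c)\Pr[v\ge p]$ over $[-H,H+1]$, and define $\beta$ symmetrically. Infinite types make infinite offers and earn zero. Optimal monopoly prices are monotone in cost, so both functions are nondecreasing.

Let $c(q)$ be the quantile function of $c$, with $c(q)=+\infty$ for $q>1$. Fix $v$. Put $x=\Pr[c\le v]$ and $F=\int_0^x(v-c(q))\,dq$. The buyer's optimal profit $P_v$ is at least $q(v-c(q))$ for all $q\le x$. If the seller at quantile $q$ asks $c(eq)$, its profit against this $v$ is at least
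$$\int_0^{x/e}(c(eq)-c(q))\,dq=\frac F\alpha-\int_{x/e}^x(v-c(q))\,dq\ge\frac F\alpha-P_v .$$
Average over $v$ and use the optimality of $\tau$. ∎

**Lemma 4.** *Let $B$ be a nonempty set of arbitrageurs with highest belief $\bar v$, and let $A$ be disjoint from $B$. Then $\mathbb E\int_0^b(\bar v-c_A)^+\le\alpha^2W_{\rm flow}$.*

*Proof.* Apply Lemma 3 to $\bar v$ and $c_A(Y)$, where $Y$ is independent and uniform on $(0,b]$. On this interval $v_B=\bar v$. Put $t(y)=\tau(c_A(y))$ and $t'(y)=\beta(\bar v)$ for $y\le b$, with no offers beyond $b$. These are plans, so Lemma 2 applies. ∎

Reports are truthful and the pool posts its own curve. So (1) and (4) also give

$$\mathbb E\int\min\{D,S_0\}+\mathbb E\int\min\{D_0,S\}\le W_{\rm flow}. \tag{6}$$

Under the hypothesis on $b$, the left side of (6) is at least $\mathbb E\max_i\phi_i$. Lemma 4 and its mirror image bound the other two terms of $\mathsf{MEV}$. Hence $\mathbb E[\mathsf{MEV}]\le(1+2\alpha^2)W_{\rm flow}\le6.01\,W_{\rm flow}$. The strawman's expected surplus is $W_{\rm flow}/2-n\varepsilon$, which proves Theorem 2. ∎

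### A.3 Proof of Theorem 3

**The market.** Use the letters of Example 1, and let $m=r2^r$. For each word $u$ of length at most $m$, put $\rho(u)=\sum_j\eta^jh(u_j)$. Number the words in depth-first order, with each word before its extensions and larger letters first. Give the $N$-th word the size $k(u)=\Lambda^N$.

The buyer is a word $w$ of $m$ independent letters, with value $\rho(w)$ and size $k(w)$. The seller is a word $u$ of length $j-1$ for some $1\le j\le m$, with cost $\rho(u)$ and size $k(u)$. Its probability is $\kappa\lambda_j/(\eta^jk(u))$, where $\lambda_j=2-j/m$ and $\kappa$ normalizes. We measure expected payoffs in multiples of $\kappa$.

Choose $\eta$ small, then $\Lambda$ large, then $\varepsilon$ small. We write $o(1)$ for errors that vanish in this order. With probability $1-o(1)$, each type's order is within $o(1)$ of optimal.

Suppose $u$ is not a prefix of $w$, and consider their first differing letter. If $u$'s letter is larger, then $\rho(u)>\rho(w)$ and they do not trade. Otherwise $k(w)\le k(u)/\Lambda$, and their trade contributes $o(1)$. So only prefixes matter. Given $w$, fully trading with its prefix $u^j$ of length $j-1$ contributes $\lambda_jh(w_j)+o(1)$. Hence $\mathsf{OPT}\ge m(r+3)-o(1)$.

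**Selling auction.** Fix a seller $u$ of length $j-1$, and condition on $w$ extending $u$. Then $k(w)\ge k(u)$, so each unit is a separate take-it-or-leave-it offer. Measure its profit in multiples of $\eta^j$.

By Example 1, a unit earns at most $2+o(1)$ if some buyer with $w_j<r$ accepts it, and at most $4+o(1)$ in any case. Pricing all units for $w_j=r$ earns $4-o(1)$ per unit. So all but an $o(1)$ fraction of the units sell only when $w_j=r$. The surplus is at most $4\sum_j\lambda_j+o(1)\le8m+o(1)$.

**Buying auction.** Fix $w$. Let $J$ be the largest $j$ for which the buyer purchases more than $k(u^j)/\Lambda$ from $u^j$. If there is none, both profit and surplus are $o(1)$.

The bid curve is nonincreasing, so it is at least $\rho(u^J)$ on the first $k(u^J)/\Lambda$ units. These cover the whole size of every shorter prefix. Shorter prefixes therefore yield profit $o(1)$, and longer ones yield $o(1)$ by the choice of $J$. The total profit is at most $\lambda_Jh(w_J)+o(1)$.

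Let $T$ be the first position of the letter $r$ in $w$, with $T=m$ if it does not occur. If it occurs, bidding just above $\rho(u^T)$ earns at least $\lambda_Th(r)-o(1)$. Since $\lambda_j$ is strictly decreasing, near-optimality forces $J\le T$. By Wald's identity, the surplus is at most
$$2\,\mathbb E\sum_{j\le T}h(w_j)+o(1)=2(r+3)\,\mathbb ET+o(1)\le(r+3)2^r+o(1).$$

Averaging the two auctions gives a ratio of at most $\frac4{r+3}+\frac1{2r}+o(1)<\frac5r$. ∎

### A.4 Proof of Theorem 4

The winner pays at least $P$ and at most its reported value. This gives the claims about the deficit and about safe messages. Trading with oneself never yields positive utility.

**Buyers.** A buyer gains only by winning another trader's order. It then pays at least $P$ plus the positive part of the other traders' highest bid, and its own orders can only raise that bid. A single truthful report without orders obtains the best such deal, or zero if none is profitable.

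**Sellers.** A seller gains only when another trader takes one of its orders, say with margin $M>0$. Delete its reports and unsafe orders, merge its identities, and multiply all its margins by $1-\eta$. This discounting device is standard; see [25]. Scores on that order rise by $\eta M$. So the new winning order is one of the seller's own, with original margin at least $M$. The loss is at most $\eta$ times its largest margin.

**Arbitrageurs.** Delete the unsafe orders and replace each report $\hat V$ by $\min\{\hat V,V_i\}$. No score rises. We need only consider outcomes in which the original utility was positive.

If the winning pair's score is unchanged, it still wins, on terms no worse for the arbitrageur. Otherwise the arbitrageur was buying, and the pair's score drops to the true gain $V_i(x)-P$. This is positive and exceeds every competing bid, because the utility was positive. The same report therefore wins again, with a true gain at least as large and a competing bid no higher. ∎

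### A.5 Proof of Theorem 5

Write $J(B,A)=\mathbb E\int\min\{D_B,S_A\}$. Let $D_B^*=\max_{i\in B}D_i$ and $S_A^*=\max_{j\in A}S_j$.

#### First step: reduction to the largest traders

The next lemma uses the stopping argument of [24].

**Lemma 5.** *Let $X=\sum_iX_i$ be a finite sum of independent nonnegative variables, with $\Pr[X>m]\le\delta$ for some $m\ge0$. For every $d\ge0$,*
$$(1-\delta)\,\mathbb E\min\{d,X\}\le\min\{d,m\}+\mathbb E\min\{d,\max_iX_i\}.$$

*Proof.* Let $X'$ be the sum of the terms after the first partial sum that exceeds $m$, or zero if there is none. Then $X\le m+\max_iX_i+X'$. Conditioning on the stopping index gives $\mathbb E\min\{d,X'\}\le\delta\,\mathbb E\min\{d,X\}$. Finally, $\min\{d,\cdot\}$ is subadditive. ∎

**Lemma 6.** *Let $A,B$ be disjoint and $0<\delta<1$. Put $m(p)=\inf\{m:\Pr[D_B(p)>m]\le\delta\}$. Then*
$$\mathbb E\int\min\{m,S_A\}\le(2\alpha/\delta)\,W_{\rm flow}.$$

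*Proof.* Let $w(y)=\sup\{p:m(p)\ge y\}$ be the value curve of $m$. Since $\Pr[D_B(p)\ge m(p)]\ge\delta$, we have $\Pr[v_B(y)\ge w(y)]\ge\delta$. Define $x\geq 0$ by $2x=\sup\{y:w(y)>c_A(y)\}$, and put
$$T=\int_0^x(w(y)-w(2y))\,dy,\qquad R=\int_0^x(w(x)-c_A(y))\,dy .$$

By independence, the buying plan $t'(y)=w(2y)$ earns at least $\delta\,\mathbb ET$. The selling plan that asks $w(x)$ on $(0,x]$ and $+\infty$ afterwards earns at least $\delta\,\mathbb ER$. Lemma 2 gives $\delta\,\mathbb E(T+R)\le\alpha W_{\rm flow}$.

Moreover, $2T=\int_0^xw-\int_x^{2x}w\ge\int_0^x(w(y)-w(x))\,dy$. So $\int_0^x(w-c_A)\le2T+R$. Also $\int_x^{2x}(w-c_A)\le x(w(x)-c_A(x))\le R$. Add these two bounds and use (1). ∎

#### Second step: the largest users

**Lemma 7.** *Let $A$ be the selling users and $B$ the buying users. Put $\Gamma=\mathbb E\int\min\{D_B^*,S_A^*\}$. Then*
$$\Gamma\le50\alpha\,W_{\rm flow}+30\,(W_{\rm block}+2\alpha^2W_{\rm flow}).$$
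*Without arbitrageurs, the term $2\alpha^2W_{\rm flow}$ can be dropped.*

*Proof.* Put $v^*=\max_{i\in B}v_i$, $c^*=\min_{j\in A}c_j$, $g=v^*-c^*$ and $G(x)=\int_0^xg$. The function $g$ is nonincreasing. Let $K=200$, and define
$$x^*=\sup\{x:g(x)>0\},\qquad y_0=\sup\{y:g(y)+9g(Ky)>0\}.$$
Then $x^*/K\le y_0\le x^*$, and $\Gamma=\mathbb E\,G(x^*)$ by (1).

Call a quantity $x$ *good* if $y_0<x<x^*$ and $xg(x)>2G(y_0)$. Call the rest of $(0,x^*)$ *bad*.

**Bad quantities.** Consider the plans
$$t(y)=\tfrac1{10}c^*(y)+\tfrac9{10}c^*(Ky),\qquad t'(y)=\tfrac1{10}v^*(y)+\tfrac9{10}v^*(Ky).$$
For $y<y_0$ we have $c_A\le c^*\le t<t'\le v^*\le v_B$. So in each realization the two plans together earn at least
$$\tfrac9{10}\int_0^{y_0}(g(y)-g(Ky))\,dy\ge\tfrac9{10}\big(G(y_0)-G(x^*)/K\big).$$
Lemma 2 gives $\mathbb E\,G(y_0)\le\frac{10}9\alpha W_{\rm flow}+\Gamma/K$.

A bad $x>y_0$ lies in $(x^*/K,x^*)$ and has $g(x)\le2G(y_0)/x$. Since $1+2\ln K<11.6$,

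$$\mathbb E\int_{\rm bad}g\le11.6\left(\tfrac{10}9\alpha W_{\rm flow}+\tfrac{\Gamma}{200}\right). \tag{7}$$

**Good quantities.** For each $x$, apply Lemma 3 to the independent pair $v^*(x),c^*(x)$. Let $\tau_x$ be the seller's price rule. Let $s(x)$ and $s'(x)$ be the two realized profits in that lemma. Both lie in $[0,g(x)^+]$, and

$$\Gamma\le\alpha\,\mathbb E\int(s+s')\,dx. \tag{8}$$

Let $Q=10K$. In the selling block auction, seller $j$ deviates as follows. It draws $\theta$ uniformly from $[0,1)$. For each size $x=Q^{k+\theta}\ge\eta$ with $k\in\mathbb Z$ and $c_j(x)<\infty$, it posts an order of size $x$ with margin
$$M_j(x)=\tfrac x2\big(\tau_x(c_j(x))-c_j(x)\big).$$

Let $U$ be the positive part of the highest score in equilibrium. Let $U'=\int_0^b(\bar v-c_A)^+$, or zero if there are no arbitrageurs. By safety, no arbitrageur scores more than $U'$ on a deviator's order. By Lemma 4, $\mathbb EU'\le\alpha^2W_{\rm flow}$.

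*Claim.* Let $x$ be a good posted size with $s(x)>0$, and let $j$ attain $c^*(x)$. Put $M=M_j(x)=xs(x)/2$. If $M>\max\{U,U'\}$, then this order is executed when $j$ deviates.

To prove the claim, note that $M\le xg(x)/2$. The buyer attaining $v^*(x)$ scores at least $xg(x)-M\ge xg(x)/2\ge M$ on this order. This beats every score on another trader's order, and every score of an arbitrageur. It remains to compare users' scores on $j$'s other orders.

- A smaller size satisfies $x'\le x/Q\le y_0$. Every user's score on it is at most $G(x')\le G(y_0)<xg(x)/2$.
- A larger size satisfies $x'\ge10Kx$. Since $x>y_0$, we have $g(Kx)\le-g(x)/9$. Hence
$$\int_x^{x'}g\le(K-1)xg(x)-Kxg(x)=-xg(x).$$
For any buying user $i$ we have $v_i-c_j\le g$. So $i$'s score on $x'$ is at most $V_i(x)-C_j(x)-xg(x)$. If finite, this is strictly less than $i$'s own score on $x$.

This proves the claim.

Good quantities lie in $(x^*/K,x^*)$, so at most one posted size is good. Use the same $\theta$ for all sellers. By the claim, their unilateral deviation profits sum to at least $\sum_xxs(x)/2-U-U'$, where $x$ ranges over good posted sizes.

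Averaging over $\theta$ turns a sum over the sizes $Q^{k+\theta}$ into an integral against $dx/(x\ln Q)$. By safety, the equilibrium surplus is at least $U$ plus the sellers' utilities. Apply the equilibrium condition, let $\eta\to0$, and add the mirror inequality. This gives

$$\mathbb E\int_{\rm good}(s+s')\le2\ln Q\,(W_{\rm block}+2\alpha^2W_{\rm flow}). \tag{9}$$

**Combining.** We have $2\ln Q<15.21$ and $s+s'\le2g^+$. So (7)–(9) give
$$(1-0.116\,\alpha)\,\Gamma\le25.78\,\alpha^2W_{\rm flow}+15.21\,\alpha\,(W_{\rm block}+2\alpha^2W_{\rm flow}).$$
The lemma follows from $1-0.116\,\alpha>0.816$ and $\alpha<1.582$. ∎

#### Third step: adding up

The minimum is subadditive in each argument, and $\min\{D_0,S_0\}=0$. So $\mathsf{OPT}$ is at most the sum of the following terms.

**Trades with the pool.** By (6), these contribute at most $W_{\rm flow}$.

**Trades between users.** Apply Lemma 5 with $\delta=1/8$ at each price, first to $D_B$ with $d=S_A$, and then to $S_A$ with $d=D_B^*$. Lemma 6, its mirror image and Lemma 7 give
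$$J(B,A)\le\tfrac{64}{49}\,(32\alpha W_{\rm flow}+\Gamma)\le367\,W_{\rm flow}+40\,W_{\rm block}.$$
Without arbitrageurs, 367 can be replaced by 170.

**Trades between users and arbitrageurs.** Let $B$ be any set of arbitrageurs, and let $A$ be disjoint from it. Then $\int\min\{D_B^*,S_A\}$ is the integral in Lemma 4. Lemmas 4–6 with $\delta=1/2$ give

$$J(B,A)\le2(4\alpha+\alpha^2)W_{\rm flow}\le18\,W_{\rm flow}. \tag{10}$$

The two directions together contribute at most $36\,W_{\rm flow}$.

**Trades between arbitrageurs.** Split the set $N$ of arbitrageurs into $A$ and $B$ by fair coins. Fix the types and a price. The traders with demand are disjoint from those with supply. Hence the four terms $\min\{D_{B'},S_{A'}\}$ with $A',B'\in\{A,B\}$ have the same expectation over the split. Their sum is at least $\min\{D_N,S_N\}$. By (10), $J(N,N)\le72\,W_{\rm flow}$.

Altogether, $\mathsf{OPT}\le476\,W_{\rm flow}+40\,W_{\rm block}$. Without arbitrageurs, the first coefficient is 171. The mechanism's expected surplus is $\frac25W_{\rm flow}+\frac1{10}W_{\rm block}-n\varepsilon$, and both bounds follow. ∎

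### A.6 Proof of Proposition 6

For each type, we find a finite set of straightforward messages that approximates every straightforward message up to a loss of $O(\eta)$. The hidden constant depends only on $H$ and $L$. A mixed Nash equilibrium of the resulting finite game is then an $\varepsilon$-equilibrium for small $\eta$, by Theorems 1 and 4.

**Flow auctions.** Given an ask curve $a$ and $u\ge\eta$, let $\sigma(u)$ be the largest multiple of $\eta$ strictly below $\min\{H,a(\eta\lfloor u/\eta\rfloor)\}$. Put $\sigma=-\infty$ on $(0,\eta)$, and $\tilde a=\max\{c_i,\sigma\}$. There are finitely many such curves.

The proof of (5) applies to this $\tilde a$. Against straightforward opponents, sold units have asks in $[-H,H]$. The first $\eta$ units lose at most $2H\eta$ in total. Each later unit $u$ loses at most $a(u)-a(u-\eta)+\eta$. The total loss is at most $(4H+L)\eta$.

**Block auctions.** Only finitely many reports can occur. Partition $(0,L]$ into finitely many cells, on each of which every such report, and the seller's cost $C_j$, is either infinite throughout or varies by at most $\eta^2$.

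Delete orders with margin above $2HL$, which are never executed. Move each size to a fixed representative of its cell. Replace each margin $M$ by $(1-\eta)M$, rounded down to a multiple of $\eta^2$. Finitely many sets of orders result.

Each finite score on an order of margin $M$ rises by $\eta M$, up to an error of $3\eta^2$. Count another trader's order, or no trade, as having margin zero. If an order of margin $M$ was executed before, the new outcome has original margin at least $M-6\eta$. The loss is therefore $O(\eta)$. ∎
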